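# The Context Horizon of Neural Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

An autoregressive conditional neural process (Bruinsma et al., 2023) adds each of its samples to its own context set. A model trained on tasks with $n$ points is therefore soon asked about $N>n$ points, where its predictions are known to deteriorate. We determine how much of this is unavoidable, for any architecture, when the functions are $s$-Hölder on $[0,1]^d$ and observed in Gaussian noise. The law of $n$-point tasks determines the law of $N$-point tasks, with exponentially small error, up to $N\asymp n^{1+2s/d}$. Past this horizon, unlimited training on $n$-point tasks improves the worst-case excess log-loss by at most a constant factor. Before it, extrapolation can amplify the training error exponentially. We find the exponent up to constants for every $s\ne d/2$, and up to a logarithm for $s=d/2$. The same exponent governs the number of training tasks required. For Lipschitz functions on an interval, $n^{5/6}$ extra points cost a constant factor, doubling the context costs $\exp(\Theta(n^{1/3}))$, and the horizon is $n^3$.

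## 1 Introduction

Conditional neural processes (CNPs; Garnelo et al., 2018) learn from many small regression tasks to predict an output from a context set. Bruinsma et al. (2023) showed that running a CNP autoregressively (AR) turns it into a strong model of joint distributions. The context grows at every step of such a rollout. They report in their Appendix D.1 that predictions degrade once the number or density of points exceeds what was seen in training, and they advise against going that far. For fine grids they suggest denoising a coarse sample, which they justify in the limit of infinitely large contexts. Prior-fitted networks (Müller et al., 2022) meet the same difficulty on data sets larger than their training tasks.

There are two possible explanations. The networks may fail to use information that short tasks contain, in which case a better method could remove the restriction. Alternatively, short tasks may not contain the information at all. To separate these, we ask what the distribution of $n$-point tasks implies about the distribution of $N$-point tasks.

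We answer this question for arbitrary priors on a Hölder ball (Table 1).

- **There is a sharp horizon.** Perfect training on $n$-point tasks determines predictions up to $N\asymp n^{1+2s/d}$. Beyond that, it is in the worst case only a constant factor better than no training (Theorem 2.1).
- **Extrapolation inside the horizon has a price.** Reaching length $N$ requires training accuracy $e^{-\Theta(\Lambda)}$, and this accuracy suffices (Theorem 2.2). The exponent $\Lambda$ changes form at $s=d/2$.
- **The price is also a sample complexity.** For $N\ge2n$ inside the horizon, the minimax number of training tasks is $e^{\Theta(\Lambda)}$. Two candidate priors already force this cost (Corollary 4.1).
- **The horizon depends on the type of output.** For binary outputs it is $n^{\min(2,\,1+2s/d)}$ up to logarithms (Proposition 4.2).

| Test length | Smoothness | Exponent $\Lambda(n,N)$ |
|---|---|---|
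| $n\le N\le 2n$ | any | $n^\alpha(r-1)^2$ |
| $N>2n$ | $s\le d/2$ | $n^\alpha r^{\alpha}\log r$ |
| $2n<N\le n^2$ | $s>d/2$ | $n^\alpha r^{1-\alpha}$ |
| $N>n^2$ | $s>d/2$ | $\sqrt N\log(eN/n^2)$ |

*Table 1: Definition of $\Lambda$, with $r=N/n$ and $\alpha=d/(2s+d)$. It describes the price of extrapolation for $N\le cn^{1+2s/d}$. At $s=d/2$, our upper bound has an extra factor $\log(2r)$.*

## 2 Extrapolating Beyond the Training Context

**Setup.** Fix $s,B>0$ and put $\ell=\lceil s\rceil-1$. Let $\mathcal F$ consist of the functions on $[0,1]^d$ whose partial derivatives of orders $0,\dots,\ell$ are bounded by $B$, and whose derivatives of order $\ell$ are $(s-\ell)$-Hölder with constant $B$. A *prior* $\Pi$ is any Borel probability measure on $\mathcal F$, equipped with the supremum norm.

To generate a *task* of size $n$, draw $f\sim\Pi$ and independent uniform inputs $x_i$, and set
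$$y_i=f(x_i)+\varepsilon_i,\qquad \varepsilon_i\overset{\text{iid}}{\sim}\mathcal N(0,1),\qquad i=1,\dots,n.$$
Other noise levels follow by rescaling $B$. Write $p_f$ for the law of one pair given $f$, and $\Pi_n=\int p_f^{\otimes n}\,\Pi(df)$ for the law of the task. Training on tasks with at most $n$ points, counting context and targets together, depends on $\Pi$ only through $\Pi_n$.

We use total variation $\mathrm{TV}$, the divergence $\mathrm{KL}$, and the Hellinger distance $\mathrm H$, where $\mathrm H^2(p,q)=\int(\sqrt p-\sqrt q)^2\le\min(\mathrm{KL},2\mathrm{TV})$. If $Q$ is the law of an AR rollout at uniform inputs, then $\mathrm{KL}(\Pi_N,Q)$ is its total excess log-loss over the $N$ steps.

Throughout, $\alpha=d/(2s+d)$ and $r=N/n$. Positive constants $c,C$ may change between lines. They depend only on $s,d,B$ and, where present, a tolerance $\eta\in(0,1)$. All statements assume that $n$ is sufficiently large in terms of these quantities.

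**What is possible without training.** The class $\mathcal F$ has a $\rho$-net in supremum norm of log-cardinality at most $C\rho^{-d/s}$ (Kolmogorov & Tikhomirov, 1959). Let $Q$ be the uniform mixture of $p_g^{\otimes N}$ over such a net, with $\rho=N^{-s/(2s+d)}$. As in Yang & Barron (1999),
$$\sup_{f\in\mathcal F}\mathrm{KL}(p_f^{\otimes N},Q)\le C\rho^{-d/s}+N\rho^2/2\le CN^\alpha. \tag{1}$$
So excess loss $CN^\alpha$ is attainable for every prior without seeing a single training task.

**The limit of perfect training.** Suppose now that $\Pi_n$ is known exactly.

**Theorem 2.1 (Context horizon).**

1. If $\Pi_n=\Pi'_n$ and $N\le cn^{1+2s/d}$, then $\mathrm{KL}(\Pi_N,\Pi'_N)\le e^{-cn}$. The same bound holds conditionally on every choice of the $N$ inputs.
2. If $N\ge Cn^{1+2s/d}$, there is a finite family of priors, all with the same $\Pi_n$, such that every distribution $Q$ has $\mathrm{KL}(\Pi_N,Q)\ge cN^\alpha$ for some member $\Pi$.

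The proof is in Appendix A. As $N$ grows by a constant factor, the best worst-case loss thus rises from exponentially small to the order of (1).

The horizon is far beyond $n$ because observation noise can be removed from a *distribution* of tasks, although not from a single task. Hence $\Pi_n$ determines the joint law of any $n$ noiseless function values. Half of these locate $f$ to accuracy $n^{-s/d}$. The other half supply the first $n/2$ conditional moments of the residual. This is enough as long as the residual's energy at the targets, $Nn^{-2s/d}$, is at most a small multiple of $n$.

The theorem also describes the ideal Gaussian CNP of Bruinsma et al. (2023), which reports only posterior means and variances. On contexts of size $n-1$, these are functions of $\Pi_n$. Conversely, they determine $\Pi_{n-1}$ by Tweedie's formula $\partial_{y_i}\log p(\mathbf y\mid\mathbf x)=\mathbb E[f(x_i)\mid\mathbf x,\mathbf y]-y_i$ (Efron, 2011).

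**Imperfect training.** A trained model only approximates $\Pi_n$. Our main result says how good the approximation has to be.

**Theorem 2.2 (Price of extrapolation).** Let $s\ne d/2$, $\eta\in(0,1)$ and $n\le N\le cn^{1+2s/d}$. Let $\Lambda$ be as in Table 1.

1. For all priors $\Pi,\Pi'$,
$$\mathrm{TV}(\Pi_N,\Pi'_N)\le\eta+e^{C(1+\Lambda)}\,\mathrm H(\Pi_n,\Pi_n').$$
2. If $\Lambda\ge C$, there are priors with
$$\mathrm{TV}(\Pi_n,\Pi'_n)\le e^{-c\Lambda}\qquad\text{and}\qquad\mathrm{TV}(\Pi_N,\Pi'_N)\ge1-\eta.$$

For $s=d/2$, part 2 is unchanged and part 1 holds with $\Lambda\log(2r)$ in place of $\Lambda$.

Appendices B and C prove the two parts. To see where $\Lambda$ comes from, divide the domain into $K\le N^\alpha$ cells and put
$$a_K=\sqrt N\,K^{-1/2-s/d}\ge1,\qquad \Psi(K)=Ka_K\log(1+r/a_K). \tag{2}$$
Up to constants, $a_K$ is the number of heights of a bump in one cell that $N$ observations can tell apart. Structure at this resolution can be hidden from $n$ observations to accuracy $e^{-\Theta(\Psi(K))}$. For $r\ge2$, we have $\Lambda\asymp\max_K\Psi(K)$. When $s<d/2$, the finest resolution dominates. When $s>d/2$, the dominant resolution becomes coarser as $N$ grows, and is a single cell once $N\ge n^2$.

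**Extending a trained model.** Theorem 2.2 gives a guarantee for the following use of a neural process, with any form of predictive distribution.

**Procedure 2.3 (Projection onto a prior).** Let $Q_n$ be the law of the model's AR rollout at $n$ uniform inputs. Choose a prior $\widehat\Pi$ minimising $\mathrm H(\widehat\Pi_n,Q_n)$, and predict with $\widehat\Pi$ at all lengths.

A minimiser exists by compactness. The triangle inequality gives
$$\mathrm{TV}(\Pi_N,\widehat\Pi_N)\le\eta+2e^{C(1+\Lambda)}\,\mathrm H(\Pi_n,Q_n).$$
No procedure based on $Q_n$ can improve the order of the exponent. Indeed, for the pair in part 2, the same $Q_n$ is accurate for both priors, while any output is at distance at least $(1-\eta)/2$ from one of them.

In particular, a small constant training error permits $N-n\asymp n^{1-\alpha/2}$. A polynomially small error permits only $N-n\asymp n^{1-\alpha/2}\sqrt{\log n}$. At such accuracies, the advice to stay near the training length is correct in the worst case for every architecture.

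## 3 Connections to Other Extrapolation Problems

**Neural processes.** Young (2026a,b) studies the conditioning consistency and representational capacity of particular neural process architectures. Kang et al. (2026) explain how normalised attention helps a transformer approximate Gaussian process predictions beyond its pretraining sizes. Our bounds concern the information in the training distribution and so apply to all architectures. We know of no earlier sharp horizon or extrapolation rate for nonparametric regression.

**Learning a prior from small groups.** A mixture of $k$ distributions is identified by groups of $2k-1$ samples (Vandermeulen & Scott, 2019). A prior on a VC class can be estimated from noiseless tasks whose size is the VC dimension (Yang et al., 2015). Theorem 2.1 shows that no fixed task size suffices for a Hölder class, and gives the size needed for each $N$.

The closest quantitative results concern a scalar parameter. Tian et al. (2017) and Vinayak et al. (2019) estimate the law of a coin's bias from $M$ coins with $n$ tosses each. They obtain Wasserstein rates $1/n$ and $1/\sqrt{n\log M}$ in the respective regimes. Wu & Yang (2020) obtain the rate $\log\log M/\log M$ for a compactly supported Gaussian location prior. Equating these rates with $N^{-1/2}$ gives the formal limit $s\to\infty$ of our results. A function has a growing number of resolvable parameters, and competition between their scales produces the transition at $d/2$.

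**Sample amplification.** Axelrod et al. (2020, 2022) show that, in many $D$-dimensional models, $n$ samples can be converted into $n+\Theta(n/\sqrt D)$ samples. This corresponds to our regime $\Lambda=O(1)$, with $D=n^\alpha$. Appendix B.3 builds on their idea of mixing real points with points drawn from an estimate. Knowing the law of tasks additionally permits signed weights, which allow us to go further.

**Tools.** The Hermite comparison of Gaussian mixtures is standard (see Wu & Yang, 2020), as is unbiased estimation of an analytic approximant (Lepski et al., 1999). Our lower bounds use the link between dual distance and limited independence, ideas from bounded indistinguishability (Bogdanov et al., 2016), and soft covering (Han & Verdú, 1993; Cuff, 2013). The main new step is a multiscale polynomial approximation to the law of a long task, together with a short-task estimator whose second moment has the optimal exponent.

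## 4 Consequences for Meta-Learning

### 4.1 The number of training tasks

A learner receives $M$ independent tasks of size $n$ and outputs a distribution $Q$ on tasks of size $N$. It *succeeds* on a family of priors if, for every member $\Pi$, it achieves $\mathrm{TV}(\Pi_N,Q)\le1/4$ with probability at least $3/4$.

**Corollary 4.1 (Task complexity).** Let $s\ne d/2$ and $n\le N\le cn^{1+2s/d}$.

1. For every finite family $\mathcal P$, $M\ge e^{C(1+\Lambda)}\log(2|\mathcal P|)$ tasks suffice.
2. If $N\ge2n$, then $M\ge e^{C\Lambda}$ tasks suffice for the family of all priors.
3. If $\Lambda\ge C$, some family of two priors requires $M\ge e^{c\Lambda}$.

The proof is in Appendix D. By part 3, the cost is due to the shortness of the tasks and persists even for a very small model class.

### 4.2 Binary outputs

Let $\Pi_n^{\rm bin}$ be the law of a task in which only $\mathbf 1\{y_i>0\}$ is recorded. This is probit classification.

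**Proposition 4.2 (Horizon for classification).** Fix $\eta\in(0,1)$ and put $D=\max(\sqrt N,N^\alpha)$.

1. If $D\log^2N\le cn$ and $\Pi_n^{\rm bin}=\Pi_n'^{\,\rm bin}$, then $\mathrm{TV}(\Pi_N^{\rm bin},\Pi_N'^{\,\rm bin})\le\eta$.
2. If $D\ge Cn$, there are priors with $\Pi_n^{\rm bin}=\Pi_n'^{\,\rm bin}$ and $\mathrm{TV}(\Pi_N^{\rm bin},\Pi_N'^{\,\rm bin})\ge1-\eta$.

The proof is in Appendix E. Additional smoothness keeps extending the horizon in regression, whereas in classification the horizon stops at $n^2$.

## 5 Limitations and Conclusion

Short tasks determine predictions on polynomially longer tasks, up to a sharp horizon. Using this information requires an accuracy that becomes exponential in a power of $n$ as soon as the length grows by a fixed proportion.

The results are worst-case statements about information. Particular families of priors can be much easier, and we do not claim that Procedure 2.3 is computationally efficient. We assume known Gaussian noise and an almost sure bound on the Hölder norm, which excludes untruncated Gaussian processes and discontinuous functions. Logarithmic gaps remain in Theorem 2.2 at $s=d/2$ and in Proposition 4.2. A natural next question is which properties of real priors allow extrapolation at polynomial cost.

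## References

- B. Axelrod, S. Garg, V. Sharan, G. Valiant. Sample amplification: Increasing dataset size even when learning is impossible. *ICML*, 2020.
- B. Axelrod, S. Garg, Y. Han, V. Sharan, G. Valiant. On the statistical complexity of sample amplification. arXiv:2201.04315, 2022.
- A. Bogdanov, Y. Ishai, E. Viola, C. Williamson. Bounded indistinguishability and the complexity of recovering secrets. *CRYPTO*, 2016.
- W. P. Bruinsma et al. Autoregressive conditional neural processes. *ICLR*, 2023.
- P. Cuff. Distributed channel synthesis. *IEEE Trans. Inf. Theory*, 2013.
- B. Efron. Tweedie's formula and selection bias. *JASA*, 2011.
- M. Garnelo et al. Conditional neural processes. *ICML*, 2018.
- D. Guo, S. Shamai, S. Verdú. Mutual information and minimum mean-square error in Gaussian channels. *IEEE Trans. Inf. Theory*, 2005.
- T. S. Han, S. Verdú. Approximation theory of output statistics. *IEEE Trans. Inf. Theory*, 1993.
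- G. Kang, C. J. Lee, X. Cheng. Transformers can learn posterior predictive distributions in-context. arXiv:2605.26713, 2026.
- A. N. Kolmogorov, V. M. Tikhomirov. ε-entropy and ε-capacity of sets in function spaces. *Uspekhi Mat. Nauk*, 1959.
- O. Lepski, A. Nemirovski, V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probab. Theory Relat. Fields*, 1999.
- S. Müller et al. Transformers can do Bayesian inference. *ICLR*, 2022.
- K. Tian, W. Kong, G. Valiant. Learning populations of parameters. *NeurIPS*, 2017.
- R. Vandermeulen, C. Scott. An operator theoretic approach to nonparametric mixture models. *Ann. Statist.*, 2019.
- R. K. Vinayak, W. Kong, G. Valiant, S. Kakade. Maximum likelihood estimation for learning populations of parameters. *ICML*, 2019.
- Y. Wu, P. Yang. Optimal estimation of Gaussian mixtures via denoised method of moments. *Ann. Statist.*, 2020.
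- L. Yang, S. Hanneke, J. Carbonell. Bounds on the minimax rate for estimating a prior over a VC class from independent learning tasks. arXiv:1505.05231, 2015.
- Y. Yang, A. Barron. Information-theoretic determination of minimax rates of convergence. *Ann. Statist.*, 1999.
- Y. Yatracos. Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Ann. Statist.*, 1985.
- R. Young. On the conditioning consistency gap in conditional neural processes. arXiv:2604.19312, 2026a.
- R. Young. Characterizing the representational capacity of neural processes. arXiv:2605.24210, 2026b.

## A Proof of Theorem 2.1

**Notation.** We write $\|\cdot\|$ for the Euclidean or operator norm, and $\|\cdot\|_1$ for the $L^1$ norm of a possibly complex density. In any dimension, $Z$ is a standard normal vector with density $\varphi$. The Hermite polynomials $\mathrm{He}_\beta$ are orthogonal with $\mathbb E\,\mathrm{He}_\beta(Z)^2=\beta!$. When $K$ is a $d$th power, the $K$ *cells* are the congruent subcubes partitioning $[0,1]^d$.

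**Interpolation.** Let $\mathcal Q$ be the polynomials of degree at most $\ell$ in each variable, and let $L=(\ell+1)^d$ be its dimension. Choose $L$ small, disjoint, congruent closed *boxes* around the nodes of a tensor grid in $(0,1)^d$. By continuity, they can be chosen so that any selection of one point per box admits unique interpolation in $\mathcal Q$, with Lagrange basis bounded by $C$. Place rescaled copies of the boxes in each of $K$ cells.

On a cell, $f\in\mathcal F$ is within $CK^{-s/d}$ of its Taylor polynomial, which lies in $\mathcal Q$. Cellwise interpolation from one point per box therefore has uniform error at most $CK^{-s/d}$.

### A.1 Inside the horizon

**Lemma A.1.** If $h\in\mathbb R^N$ and $k\ge11\|h\|^2$, then
$$\Big\|\varphi(\cdot-h)-\varphi\sum_{|\beta|\le k}\frac{h^\beta\,\mathrm{He}_\beta}{\beta!}\Big\|_1\le2^{-k}.$$

*Proof.* The full series equals $\varphi(\cdot-h)/\varphi$ in $L^2(\varphi)$. Its tail has squared norm $\sum_{j>k}\|h\|^{2j}/j!\le\sum_{j>k}(e/11)^j\le4^{-k}$. Apply Cauchy–Schwarz. ∎

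*Proof of part 1.* The densities of $\Pi_n$ and $\Pi_n'$ are continuous, so they agree at all inputs. Dividing characteristic functions by that of the noise shows that any $n$ values of $f$ have the same joint law under both priors.

Choose $K\asymp n$ cells with $KL\le n/2$, and let $u$ list the values of $f$ at one point per box. Fix $N$ inputs $\mathbf x$. Write $f(\mathbf x)=g(u)+h$, where $g(u)$ is the interpolant evaluated at $\mathbf x$. With $k=\lfloor n/2\rfloor$ and $c$ small,
$$11\|h\|^2\le CNn^{-2s/d}\le k.$$
For $|\beta|\le k$, the pair $(u,h^\beta)$ depends on at most $n$ values of $f$. Hence the two priors give the same law to $u$ and the same conditional moments $\mathbb E[h^\beta\mid u]$. Apply Lemma A.1 conditionally on $u$, translate by $g(u)$, and average. The two densities $p,p'$ of $\mathbf y$ given $\mathbf x$ then satisfy $\|p-p'\|_1\le2^{1-k}$.

Since $|f|\le B$, we have $|\log(p/p')|\le2B\sum_i|y_i|+NB^2$. Therefore
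$$\mathrm{KL}(p,p')\le\int(p-p')\log\frac p{p'}\le\|p-p'\|_1^{1/2}\Big(\int(p+p')\log^2\frac p{p'}\Big)^{1/2}\le CN2^{-k/2}\le e^{-cn}.\qquad∎$$

### A.2 Coded priors

This construction is used again in Appendices C and E. Put $\gamma=1/20$.

**Lemma A.2.** For every $K\ge1$, there is a linear code $\mathcal C\subseteq\mathbb F_2^K$ of dimension at most $K/2$ such that every nonzero word of $\mathcal C^\perp$ has weight at least $\gamma K$, and some $v^*$ has Hamming distance at least $\gamma K$ from $\mathcal C$.

*Proof.* For $K\le20$, take $\mathcal C=\{0\}$. Otherwise, take the span of $\lfloor K/2\rfloor$ independent uniform vectors. At most $2^{0.3K}$ words have weight below $\gamma K$. Each nonzero one lies in $\mathcal C^\perp$ with probability $2^{-\lfloor K/2\rfloor}$, so some outcome avoids them all. At most $2^{0.8K}<2^K$ words are at distance below $\gamma K$ from $\mathcal C$. ∎

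Fix a smooth nonzero $\psi$ with $0\le\psi\le1$ and compact support in $(0,1)^d$, and put $\omega=\int\psi^2$. Let $\psi_i$ be its rescaled copy on cell $i$. There is a constant $b>0$ such that $\sum_it_i\psi_i\in\mathcal F$ whenever $\max_i|t_i|\le bK^{-s/d}$. For the inputs of a task, write $\omega_i=\sum_l\psi_i(x_l)^2$.

Let $K\le N^\alpha$, let $\Delta$ be a large constant, and let $q$ be an integer with $1\le q\le ba_K/\Delta$. Let $\mu$ be the $\mathrm{Binomial}(q,1/2)$ law and put $\nu(m)=(-1)^m\mu(m)$. Conditioning $\mu$ on parity $j$ gives $\mu+(-1)^j\nu$.

For $v\in\mathbb F_2^K$, define the prior $\Pi^v$ as follows. Draw $w$ uniformly from $v+\mathcal C$. Draw each $m_i$ independently from $\mu$ conditioned on parity $w_i$. Set
$$f=\Delta\sqrt{K/N}\,\sum_im_i\psi_i.$$
The bound on $q$ ensures $f\in\mathcal F$. Expanding the product and averaging over the coset, the law of $(m_i)$ is
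$$\sum_{u\in\mathcal C^\perp}(-1)^{u\cdot v}\bigotimes_{i:u_i=1}\nu\ \otimes\bigotimes_{i:u_i=0}\mu. \tag{3}$$

In a task of size $N$, each $\omega_i$ is a sum of independent $[0,1]$-valued variables, with total mean $\omega N/K\ge\omega N^{1-\alpha}$. It exceeds half its mean with probability tending to one. On that event, the least-squares estimate of $m_i$ has variance at most $2/(\Delta^2\omega)$. We fix $\Delta=\Delta(\eta)$ so large that rounding gives an estimate of the parity with
$$\mathbb P(\widehat w_i\ne w_i\mid f)\le\gamma\eta/4. \tag{4}$$
By Markov's inequality, fewer than $\gamma K/2$ parities are wrong with probability at least $1-\eta/2$. Choosing the nearer of the two cosets then identifies the prior, so
$$\mathrm{TV}(\Pi^0_N,\Pi_N^{v^*})\ge1-\eta. \tag{5}$$

### A.3 Beyond the horizon

*Proof of part 2.* Take $\eta=1/2$ and $q=1$. Let $K$ be the largest $d$th power with $a_K\ge\max(1,\Delta/b)$, so $K\asymp N^\alpha$. If $N\ge Cn^{1/\alpha}$, then $\gamma K>n$. Every nonzero $u\in\mathcal C^\perp$ therefore includes a cell containing none of the $n$ inputs. Since $\nu$ has total mass zero, its term in (3) contributes nothing. Thus $\Pi_n^v$ does not depend on $v$.

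Draw $v$ uniformly, and let $Y$ be a task of size $N$ from $\Pi^v$. Then $w$ is uniform. By (4) and Fano's inequality for each bit, $I(w;Y)\ge K(\log2-0.04)$. Also $I(w;Y\mid v)\le\log|\mathcal C|$. For every $Q$,
$$\mathbb E_v\mathrm{KL}(\Pi_N^v,Q)\ge I(v;Y)=I(w;Y)-I(w;Y\mid v)\ge K/4.\qquad∎$$

## B Proof of the Upper Bound in Theorem 2.2

We prove a stronger statement, which does not involve a prior.

**Proposition B.1.** Under the assumptions of Theorem 2.2, let $T$ be a measurable $[0,1]$-valued function of an $N$-point task. There is a statistic $W$ of an $n$-point task such that, for every $f\in\mathcal F$,
$$|\mathbb E_fW-\mathbb E_fT|\le\eta,\qquad\mathbb E_fW^2\le e^{C(1+\Lambda)}.$$
For $s=d/2$, replace $\Lambda$ by $\Lambda\log(2r)$.

This implies part 1 of the theorem. If $p,p'$ are the densities of $\Pi_n,\Pi'_n$, then
$$|\mathbb E_\Pi T-\mathbb E_{\Pi'}T|\le2\eta+\Big(\int W^2(\sqrt p+\sqrt{p'})^2\Big)^{1/2}\mathrm H(p,p'),$$
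and we take the supremum over $T$ and halve $\eta$. In proving the proposition we may use auxiliary randomness, since averaging over it preserves the mean and reduces the second moment.

### B.1 Three lemmas on polynomials

**Lemma B.2 (Approximating Gaussian shifts).** Let $t\ge p\ge1$ and $R\ge\sqrt t$. There is a polynomial $\Gamma$ on $\mathbb R^p$, with real coefficients in $L^1(\mathbb R^p)$ and degree at most $CR\sqrt t$, such that
$$\|\Gamma(g)-\varphi(\cdot-g)\|_1\le e^{-t}\qquad\text{for }\|g\|\le R.$$
Here $C$ is absolute.

*Proof.* Choose a smooth even $\chi\ge0$, supported in $[-1,1]$, whose integer translates sum to one. Let $\varphi_l$ have Fourier transform $\chi(\xi-l)e^{-\xi^2/2}$. Then
$$\|\varphi_l\|_1\le C(\|\widehat\varphi_l\|_2+\|\widehat\varphi_l'\|_2)\le Ce^{-l^2/4}.$$
Let $\varphi^\flat$ be the sum of $\varphi_{l_1}\otimes\dots\otimes\varphi_{l_p}$ over $l\in\mathbb Z^p$ with $\|l\|^2\le C_1t$. For large $C_1$,
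$$\|\varphi-\varphi^\flat\|_1\le e^{-C_1t/8}\Big(C\sum_{j\in\mathbb Z}e^{-j^2/8}\Big)^p\le e^{-t}/3.$$
The function $\varphi^\flat$ is real. Its Fourier transform lies between $0$ and $\widehat\varphi$, and is supported in a ball of radius $\Omega=C\sqrt t$. Enlarge this constant so that $\mathbb P(\|Z\|>\Omega)\le e^{-t}/3$.

For $\|y\|\le R+\Omega$, let $\Gamma(g)(y)$ be the degree-$k$ Taylor polynomial of $g\mapsto\varphi^\flat(y-g)$ at zero. For other $y$, let it be zero. By Fourier inversion, the Taylor remainder for $\|g\|\le R$ is at most $(\Omega R)^{k+1}/(k+1)!$. This is at most $e^{-k}$ when $k\ge e^2\Omega R$.

The ball of radius $R+\Omega$ has volume at most $(CR/\sqrt p)^p\le e^{CR\sqrt t}$. Taking $k$ to be a large multiple of $R\sqrt t\ge t$ makes the integrated remainder at most $e^{-t}/3$. Add the three errors. ∎

**Lemma B.3 (Growth).** Let $\Gamma$ be an $L^1$-valued polynomial of degree at most $k$, with $\|\Gamma\|_1\le M_0$ on the real ball of radius $2R$. For real $\|g\|\le R$ and complex $v$,
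$$\|\Gamma(g+v)\|_1\le M_0(1+4\|v\|/R)^{2k}.$$

*Proof.* Bernstein's inequality states that a polynomial of degree $k$ bounded by one on $[-1,1]$ is bounded at $z\in\mathbb C$ by $\max_\pm|z\pm\sqrt{z^2-1}|^k$. This is at most $(2x)^k$ at real $z=x\ge1$, and at most $(1+2x)^k$ at $z=\mathrm ix$, $x\ge0$. Applying linear functionals extends it to $L^1$-valued polynomials.

Put $\tau=\|v\|/R$. Real points within $R/2$ of $g+\operatorname{Re}v$ have norm at most $R(3/2+\tau)$. At these points $\|\Gamma\|_1\le M_0(1+4\tau)^k$. For $\tau\le1/2$ this is immediate, and otherwise it follows from the real bound along lines through the origin. Now apply the imaginary bound to the segment of half-length $R/2$ centred at $g+\operatorname{Re}v$ in the direction $\operatorname{Im}v$. ∎

Let $\zeta=Z+\mathrm iZ'$, with $Z'$ an independent copy of $Z$. Then $\mathbb E\,\zeta^\beta\overline{\zeta^{\beta'}}=2^{|\beta|}\beta!\,\mathbf 1\{\beta=\beta'\}$.

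**Lemma B.4.** For a polynomial $P(h)=\sum_\beta c_\beta h^\beta$, a complex vector $a$ and $\lambda>0$,
$$\mathbb EP(a+\zeta)=P(a),\qquad\mathbb E|P(a+\zeta)|^2\le e^{\lambda\|a\|^2}\sum_\beta\beta!\,|c_\beta|^2(2+1/\lambda)^{|\beta|}.$$

*Proof.* Expanding around $a$ gives the mean, and shows that the second moment is $\sum_\beta2^{|\beta|}|\partial^\beta P(a)|^2/\beta!$. By Cauchy–Schwarz,
$$|\partial^\beta P(a)|^2=\Big|\sum_{\beta'}\partial^{\beta+\beta'}P(0)\frac{a^{\beta'}}{\beta'!}\Big|^2\le e^{\lambda\|a\|^2}\sum_{\beta'}\frac{|\partial^{\beta+\beta'}P(0)|^2}{\lambda^{|\beta'|}\,\beta'!}.$$
Collect terms with the same $\beta+\beta'$ using the binomial theorem. ∎

### B.2 The multiscale estimator

Put $K_j=2^{jd}$. Let $J$ be the largest index with $K_J\le N^\alpha$, and write $K=K_J$. Since $K\le c^\alpha n$, we can make $K/n$ smaller than any given constant by the choice of $c$.

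**Step 1: splitting the task.** Each of the $KL$ interpolation boxes has volume $v_0/K$ for a constant $v_0$. Put $m=\lfloor v_0n/(8K)\rfloor$. Let $E$ be the event that every box contains at least $m$ of the first $\lfloor n/2\rfloor$ inputs.

With a $\mathrm{Poisson}(n/4)$ number of inputs, the box counts would be independent, and each would be at least $m$ with probability at least $1/2$. That Poisson number exceeds $\lfloor n/2\rfloor$ with probability at most $e^{-n/20}$. Consequently,
$$\mathbb P(E)\ge2^{-KL}-e^{-n/20}\ge2^{-KL-1}.$$
On $E$, let $\mathbf z$ consist of the first $m$ inputs in each box.

Place the other $\lceil n/2\rceil$ observations at a uniformly random set of positions $S\subseteq\{1,\dots,N\}$. Fill the remaining positions with fresh uniform inputs, which have no outputs. The resulting inputs $\mathbf x$ are independent and uniform, and are independent of $S$ and of the first half of the task. Let $E'$ be the event that every cell contains at most $2N/K$ of them. Its complement has probability at most $Ke^{-N/(3K)}\le\eta/2$.

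Condition on the first-half inputs and on $\mathbf x$, with $E\cap E'$ holding. Define a linear map $A$ from values at $\mathbf z$ to $\mathbb R^N$: form $m$ cellwise interpolants from disjoint selections of points, average them, and evaluate at $\mathbf x$. A coordinate of $Au$ is at most $Cm^{-1/2}$ times the norm of the part of $u$ in its cell. Thus
$$\|A\|^2\le CN/(Km)\le Cr,\qquad\operatorname{rank}A\le KL. \tag{6}$$

**Step 2: approximating the long task.** Put $g=Af(\mathbf z)$ and $h=f(\mathbf x)-g$. Let $V_j\subseteq\mathbb R^N$ consist of the values at $\mathbf x$ of functions lying in $\mathcal Q$ on each of $K_j$ cells. These spaces are nested, and $A$ maps into $V_J$.

Put $U_0=V_0$ and $U_j=V_j\cap V_{j-1}^\perp$, with bases chosen measurably by Gram–Schmidt. A subscript $j$ on a vector denotes its projection onto $U_j$. Interpolation and Taylor approximation give
$$\|h\|^2\le CNK^{-2s/d}\le CK,\qquad\|g_j\|\le R_j:=C\sqrt NK_j^{-s/d}=C\sqrt{K_j}\,a_{K_j}. \tag{7}$$
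For $j\ge1$, the second bound uses $\|g_j\|\le\|h\|+\operatorname{dist}(f(\mathbf x),V_{j-1})$.

Choose $t_j=CK_j\ge\dim U_j$ so that $\prod_j(1+e^{-t_j})\le1+\eta/4$. Enlarge the constant in $R_j$ so that $R_j^2\ge t_j$. After rescaling, Lemma B.2 provides a polynomial $\Gamma_j$ on each nonzero $U_j$. It approximates the density of $\mathcal N(g_j,I/2)$ within $e^{-t_j}$ on the ball of radius $2R_j$, and has degree at most $k_j:=\lceil CK_ja_{K_j}\rceil$.

Let $\Gamma(g)$ be the tensor product of the $\Gamma_j(g_j)$ and the $\mathcal N(0,I/2)$ density on $V_J^\perp$. Then
$$\|\Gamma(g)-\mathcal N(g,I/2)\|_1\le\eta/4. \tag{8}$$
Define
$$T_g(y)=\int T(\mathbf x,y+y')\,\Gamma(g)(y')\,dy',\qquad c_\beta(g)=\frac{2^{|\beta|/2}}{\beta!}\,\mathbb E\big[T_g(Z/\sqrt2)\,\mathrm{He}_\beta(Z)\big].$$
Each $c_\beta$ is a polynomial on $V_J$. For every $g'$ in the complexification of $V_J$, Bessel's inequality gives
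$$\sum_\beta2^{-|\beta|}\beta!\,|c_\beta(g')|^2\le\|\Gamma(g')\|_1^2. \tag{9}$$

Take $k=\lceil CK\rceil$ such that $22\|h\|^2\le k\le n/4$ for all $f\in\mathcal F$, and set $G(g,h)=\sum_{|\beta|\le k}c_\beta(g)h^\beta$. We have $\mathcal N(g+h,I)=\mathcal N(g,I/2)*\mathcal N(h,I/2)$. So (8) and Lemma A.1, applied to $\sqrt2h$, yield
$$\big|G(g,h)-\mathbb E\,T(\mathbf x,f(\mathbf x)+Z)\big|\le\eta/4+2^{1-k}\le\eta/2. \tag{10}$$

**Step 3: an unbiased estimator of $G$.** For $|\beta|\le k$, put $\pi_\beta=\mathbb P(\operatorname{supp}\beta\subseteq S)$. Since $k\le n/4$, we have $\pi_\beta\ge(4r)^{-|\beta|}$. Define
$$G_S(g,h)=\sum_{|\beta|\le k}\frac{\mathbf 1\{\operatorname{supp}\beta\subseteq S\}}{\pi_\beta}\,c_\beta(g)\,h^\beta.$$
This involves only the coordinates of $h$ in $S$, and its average over $S$ is $G$.

Add independent imaginary standard normal noise to every observed output. This produces $f(\mathbf z)+\zeta'$ and the $S$-coordinates of $f(\mathbf x)+\zeta$, with $\zeta,\zeta'$ independent and distributed as in Lemma B.4. Put $v=A\zeta'$. We can compute $g+v$ by applying $A$ to the first vector, and the $S$-coordinates of $h-v+\zeta$ by subtraction. Set
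$$W_0=\operatorname{Re}G_S(g+v,\ h-v+\zeta),\qquad W=\frac{\mathbf 1_{E\cap E'}}{\mathbb P(E)}\,W_0.$$
The expression inside the real part is a polynomial in $(\zeta,\zeta')$. Hence the conditional mean of $W_0$ is $G(g,h)$. Since $E$ is independent of $\mathbf x$, (10) gives $|\mathbb E_fW-\mathbb E_fT|\le\eta$.

**Step 4: the second moment.** By (6), we may choose $\lambda=c/r\le1$ with $12\lambda\|A\|^2\le1$. Apply Lemma B.4 in $\zeta$, average over $S$, and use (9):
$$\mathbb E[W_0^2\mid v]\le e^{\lambda\|h-v\|^2}\big(8r(2+1/\lambda)\big)^k\,\|\Gamma(g+v)\|_1^2.$$
By Lemma B.3, the last factor is at most $4\prod_j(1+4\|v_j\|/R_j)^{4k_j}$.

For $x\ge0$ and $a>0$, we have $\log(1+x)\le\log(1+a)+x^2/a$, as is seen by considering $x\le a$ and $x>a$. Take $x=4\|v_j\|/R_j$ and $a=64k_j/(\lambda R_j^2)\le Cr/a_{K_j}$. This gives
$$4k_j\log(1+4\|v_j\|/R_j)\le C\Psi(K_j)+\lambda\|v_j\|^2.$$
Now $\sum_j\|v_j\|^2=\|v\|^2$ and $\|h-v\|^2\le CK+2\|v\|^2$. In terms of the singular values $\sigma_i$ of $A$,
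$$\mathbb Ee^{3\lambda\|v\|^2}=\prod_i(1-6\lambda\sigma_i^2)^{-1}\le2^{KL}.$$
Combining these estimates with the bound on $\mathbb P(E)$, and using $\Psi(K)\asymp K\log(2r)$,
$$\log\mathbb E_fW^2\le CK\log(2r)+C\sum_{j=0}^J\Psi(K_j)\le C\sum_{j=0}^J\Psi(K_j). \tag{11}$$

**Step 5: summing over scales.** Note that $K_ja_{K_j}=\sqrt NK_j^{1/2-s/d}$.

- If $s<d/2$, these factors increase geometrically. The sum is at most $CN^\alpha\log(2r)$.
- If $s=d/2$, they equal $\sqrt N$, and $a_{K_j}\ge2^{(J-j)d}$. The sum is at most $C\sqrt N\log^2(2r)$.
- If $s>d/2$ and $N\le n^2$, put $K_*=(N/r^2)^\alpha\ge1$, so that $a_{K_*}=r$. For $K_j\le K_*$, use $\Psi(K_j)\le rK_j$. For $x=K_j/K_*>1$, use $\Psi(K_j)=rK_*x^{1/2-s/d}\log(1+x^{1/(2\alpha)})$. The sum is at most $CrK_*=Cn^\alpha r^{1-\alpha}$.
- If $s>d/2$ and $N>n^2$, then $\log(1+r/a_{K_j})\le\log(2\sqrt N/n)+Cj$. The sum is at most $C\sqrt N\log(eN/n^2)$.

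This proves Proposition B.1 for $r\ge1+\delta_0$, for any fixed $\delta_0>0$.

### B.3 A small number of extra points

Suppose $r\le1+\delta_0$, where $\delta_0$ is a small constant. Put $\delta=\max(r-1,n^{-\alpha/2})$. Then $\delta\le\delta_0$ and $1\le n^\alpha\delta^2\le1+\Lambda$.

Let $\mathcal G\subseteq\mathcal F$ be a net of radius $\rho=n^{-s/(2s+d)}$ with $\log|\mathcal G|\le Cn^\alpha$. Let $\hat f$ maximise the likelihood of the first $n_1=\lfloor n/2\rfloor$ points over $\mathcal G$. Write $\mathsf L_g$ for their likelihood ratio of $g$ against $f$, and put
$$\mathsf d(g)=-\log\int e^{-(g-f)^2/8}\ge c\|g-f\|_2^2.$$
Then $\mathbb E\mathsf L_g^{1/2}=e^{-n_1\mathsf d(g)}$. If $g_0\in\mathcal G$ is within $\rho$ of $f$, then
$$e^{n_1\mathsf d(\hat f)}\le\mathsf L_{g_0}^{-1/2}\sum_{g\in\mathcal G}\mathsf L_g^{1/2}e^{n_1\mathsf d(g)},\qquad\mathbb E\mathsf L_{g_0}^{-1/2}\le e^{3n\rho^2/8}.$$
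Taking square roots and applying Cauchy–Schwarz gives $\mathbb Ee^{n_1\mathsf d(\hat f)/2}\le e^{Cn^\alpha}$. The chi-square divergence of $p_{\hat f}$ from $p_f$ is $X=\int(e^{(\hat f-f)^2}-1)\le C\mathsf d(\hat f)$. By Jensen's inequality,
$$\mathbb Ee^{tnX}\le e^{Ctn^\alpha}\qquad(0\le t\le c). \tag{12}$$

Keep the first $n_1$ points, and draw $N-n_1\in[n/2,n]$ further points from $(1-\tau)p_f+\tau p_{\hat f}$. Let $\Xi(\tau)$ be the resulting mean of $T$. It is a polynomial in $\tau$ with $\Xi(0)=\mathbb E_fT$. For complex $\tau$, Cauchy–Schwarz gives $\|(1-\tau)p_f+\tau p_{\hat f}\|_1\le(1+|\tau|^2X)^{1/2}$. Hence, by (12),
$$|\Xi(\tau)|\le e^{Cn^\alpha|\tau|^2}\qquad(|\tau|\le c).$$

Take nodes $\tau_i=4\delta(1+i/k)$ for $0\le i\le k$, and let $\kappa_i$ be the Lagrange weights for evaluation at zero. Then
$$\sum_i|\kappa_i|\le\sum_i\frac{(2k)^k}{i!\,(k-i)!}\le11^k.$$
Cauchy's estimate on the circle $|\tau|=400\delta$ bounds the degree-$k$ Taylor remainder of $\Xi$ at each node by $e^{Cn^\alpha\delta^2}50^{-k}$. With $k=\lceil C'n^\alpha\delta^2\rceil$ and $C'$ large, it follows that $|\sum_i\kappa_i\Xi(\tau_i)-\Xi(0)|\le\eta/2$.

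To simulate the experiment at $\tau_i$, fill each new position with a draw from $p_{\hat f}$ with probability $\tau_i$, and otherwise with the next unused real point. Let $T_i$ be the resulting value of $T$, or zero if the real points run out. They run out only if a binomial variable with mean at least $2\delta n$ falls below $\delta n$. This has probability at most $e^{-\delta n/4}$.

Set $W=\sum_i\kappa_iT_i$. Then $|W|\le11^k\le e^{C(1+\Lambda)}$. Its additional bias is at most $11^ke^{-\delta n/4}\le\eta/2$, since $k=o(\delta n)$. This completes the proof of Proposition B.1. ∎

## C Proof of the Lower Bound in Theorem 2.2

### C.1 Large ratios

We use the priors $\Pi^0$ and $\Pi^{v^*}$ from Appendix A.2. In view of (5), it remains to compare their $n$-point laws.

Condition on the $n$ inputs. Increasing $m_i$ by one shifts the observations in cell $i$ by a vector of length $\tau_i=\Delta\sqrt{K\omega_i/N}$. Integrating their density against $\nu$ gives $2^{-q}$ times a $q$th finite difference of a Gaussian. Its $L^1$ norm is at most
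$$\tau_i^q\|\varphi^{(q)}\|_1\le\tau_i^q\sqrt{q!}\le(\tau_i^2q)^{q/2}.$$
Since $\sum_i\omega_i\le n$, the AM–GM inequality gives $\prod_{i:u_i=1}\omega_i\le(n/(\gamma K))^{|u|}$ for every nonzero $u\in\mathcal C^\perp$ of weight $|u|$. Put $\vartheta=\Delta^2q/(\gamma r)$. If $\vartheta\le2^{-4/\gamma}$, then (3) yields
$$\mathrm{TV}(\Pi_n^0,\Pi_n^{v^*})\le2^K\vartheta^{\gamma qK/2}\le\vartheta^{\gamma qK/4}.$$

Put $c_1=\min(1,\ b/\Delta,\ \gamma2^{-4/\gamma}/\Delta^2)$ and $q=\lfloor c_1\min(a_K,r)\rfloor$. Suppose that $r$ and $a_K$ are both at least $1/c_1$. Then $q$ is admissible and $\vartheta\le2^{-4/\gamma}\min(a_K/r,1)$. The last display is therefore at most $e^{-c\Psi(K)}$.

Choose $K$ as follows:

- if $s\le d/2$, the largest $d$th power at most $(c_1^2N)^\alpha$;
- if $s>d/2$ and $N\le n^2$, the largest $d$th power at most $(N/r^2)^\alpha$;
- if $s>d/2$ and $N>n^2$, $K=1$.

In each case $a_K\ge1/c_1$ and $\Psi(K)\ge c\Lambda$. This proves part 2 for $r\ge1/c_1$.

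### C.2 Bounded ratios

For $2\le r\le1/c_1$ we have $\Lambda\asymp n^\alpha$, and total variation is nondecreasing in the task size. It therefore suffices to treat $\delta=r-1\le1$.

**Soft covering.** For any prior $\Pi$, let $\iota_j=\log(dp_f^{\otimes j}/d\Pi_j)$, regarded as a random variable under the joint law of $f$ and the task. If $\Pi'$ is the empirical measure of $M'$ independent draws from $\Pi$, then for every $x>0$,
$$\mathbb E\|\Pi'_j-\Pi_j\|_1\le e^{-x}+2\,\mathbb P(\iota_j>\log M'-2x). \tag{13}$$
To see this, split each likelihood ratio according to whether it exceeds $M'e^{-2x}$. The average of the lower parts has variance at most $e^{-2x}$. The upper parts contribute at most twice their mean.

**Concentration of information.** Let $K$ be the largest $d$th power at most $n^\alpha$, and put $a=b\sqrt{K/n}\le bK^{-s/d}$. Let $\Pi$ be the law of $a\sum_iw_i\psi_i$ with independent uniform signs $w_i$. Given $j\le2n$ inputs, put $t_i=a^2\omega_i$. Then $\iota_j$ has the law of
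$$\sum_{i=1}^K\Big[\log2-\log\big(1+e^{-2t_i-2\sqrt{t_i}Z_i}\big)\Big].$$
This is Lipschitz in $Z$ with constant $2(\sum_it_i)^{1/2}\le C\sqrt K$.

Its conditional mean is $\sum_i\mathsf I(t_i)$, where $\mathsf I(t)$ is the mutual information between a uniform sign $w$ and $\sqrt t\,w+Z$. By Guo et al. (2005), $\mathsf I'$ is half the minimum mean-square error of this channel. It is therefore positive, nonincreasing and at most $1/2$. Changing one input changes the conditional mean by at most $a^2$, and $ja^4\le CK$. Gaussian concentration and the bounded differences inequality give
$$\mathbb P(|\iota_j-\mathbb E\iota_j|\ge x)\le4e^{-cx^2/K}. \tag{14}$$

Since $\mathbb Et_i\le2b^2$, we have $\mathbb P(t_i\le4b^2)\ge1/2$. Each additional observation thus increases $\mathbb E\iota_j$ by at least $\frac12\mathsf I'(5b^2)a^2\omega\ge cK/n$. Hence $\mathbb E\iota_N-\mathbb E\iota_n\ge8x$ for some $x=c\delta K$. The assumption $\Lambda\ge C$ ensures $x\ge1$.

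**The second prior.** Let $\Pi'$ be the empirical measure of $M'=\lceil\exp(\mathbb E\iota_n+4x)\rceil$ draws from $\Pi$. By (13) and (14),
$$\mathbb E\,\mathrm{TV}(\Pi_n,\Pi_n')\le Ce^{-c\delta^2K}.$$
Let $\mathcal A$ be the set of $N$-point tasks for which $dp_f^{\otimes N}/d\Pi_N\ge M'e^x$ for some atom $f$ of $\Pi'$. Markov's inequality and a union bound give $\Pi_N(\mathcal A)\le e^{-x}$. Since $\log M'+x\le\mathbb E\iota_N-2x$,
$$\mathbb E\,\Pi_N'(\mathcal A^c)\le\mathbb P(\iota_N<\log M'+x)\le Ce^{-c\delta^2K}.$$
Some realisation of $\Pi'$ therefore satisfies
$$\mathrm{TV}(\Pi_n,\Pi_n')+1-\mathrm{TV}(\Pi_N,\Pi_N')\le Ce^{-c\delta^2K}.$$
As $\delta^2K\asymp\Lambda\ge C$, this completes the proof. ∎

## D Proof of Corollary 4.1

**Part 1.** We use the minimum-distance method of Yatracos (1985). For each ordered pair of candidates in $\mathcal P$, consider the event that the first $N$-point density exceeds the second. Apply Proposition B.1 to its indicator, with $\eta=1/40$.

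With $e^{C(1+\Lambda)}\log(2|\mathcal P|)$ tasks, medians of means estimate the true probabilities of all these events within $2\eta$, with probability at least $3/4$. Output the $N$-point law $Q$ of the candidate whose largest discrepancy from the estimates is smallest.

Suppose some candidate is within $\epsilon$ of $\Pi_N$ in total variation. Its discrepancy is at most $\epsilon+2\eta$, and so is that of $Q$. The distance between these two candidates is attained on one of our events. Thus
$$\mathrm{TV}(\Pi_N,Q)\le3\epsilon+4\eta. \tag{15}$$
Taking $\epsilon=0$ proves part 1.

**Part 2.** For any prior, (1) gives $\mathbb E\iota_N\le CN^\alpha$. Also $\mathbb P(\iota_N<-t)\le e^{-t}$, so $\mathbb E\max(\iota_N,0)\le CN^\alpha$. By (13) and Markov's inequality, some equally weighted mixture of $\lceil e^{CN^\alpha}\rceil$ functions has $N$-point law within $1/80$ of $\Pi_N$.

Move each function to a fixed $N^{-1}$-net of $\mathcal F$. This changes the law by at most $N^{-1/2}$. All such mixtures form a finite family $\mathcal P$, independent of $\Pi$, with $\log|\mathcal P|\le e^{CN^\alpha}$. Apply (15) with $\epsilon=1/40$. Finally, $\Lambda\ge cN^\alpha$ when $N\ge2n$.

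**Part 3.** Take the pair from part 2 of Theorem 2.2 with $\eta=1/4$. No $Q$ is within $1/4$ of both $N$-point laws. A successful learner therefore forces the two laws of its training data to be at total variation distance at least $1/2$. That distance is at most $Me^{-c\Lambda}$. ∎

## E Proof of Proposition 4.2

Let $\Phi$ be the standard normal distribution function.

**Part 1.** We may assume $N\ge n$. Equality of the binary laws implies that the priors agree on $\mathbb E\prod_{i\le j}\Phi(f(x_i))$ for all $j\le n$. By continuity this holds at all inputs, including repeated ones. The priors thus agree on every polynomial of degree at most $n$ in the values of $\Phi\circ f$.

The function $\Phi^{-1}$ is analytic near $[\Phi(-B),\Phi(B)]$. So there is a polynomial $P$ of degree $O(\log N)$ such that $\tilde f=P\circ\Phi\circ f$ is uniformly within $1/N$ of $f$, for every $f\in\mathcal F$.

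Fix a test $T$, inputs $\mathbf x$, and one interpolation point per box. Step 2 of Appendix B.2 uses $f$ only through (7), which also holds for $\tilde f$ with larger constants. It provides a polynomial in the values of $\tilde f$ that is within $\eta/2+N^{-1/2}$ of $\mathbb E\,T(\mathbf x,f(\mathbf x)+Z)$. Its degree is at most $k+\sum_jk_j\le CD\log N$.

As a polynomial in the values of $\Phi\circ f$, it has degree at most $CD\log^2N\le n$. Its mean is therefore the same under both priors. Hence $\mathrm{TV}(\Pi_N,\Pi'_N)\le\eta+2N^{-1/2}$. Recording only signs cannot increase this distance, and halving $\eta$ gives the claim.

**Part 2.** Use the coded priors with
$$f=\Phi^{-1}\Big(\tfrac12+\Delta\sqrt{K/N}\sum_im_i\psi_i\Big).$$
After decreasing $b$, these functions lie in $\mathcal F$, because $\Phi^{-1}(\frac12+\cdot)$ is smooth near zero and vanishes there. The centred binary outputs follow a linear model in $(m_i)$ with noise variance at most $1/4$. The proof of (5) therefore applies unchanged.

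Take $q=\lfloor ba_K/\Delta\rfloor$. If $s>d/2$, take $K=1$. Otherwise take $K\asymp N^\alpha$ as in Appendix A.3. In both cases $Kq\asymp D$, so $\gamma Kq>n$.

Given the inputs, the probability of any $n$ binary outputs is a polynomial of total degree at most $n$ in $(m_i)$. The signed measure $\nu$ annihilates polynomials of degree below $q$. Each term of (3) with $u\ne0$ therefore annihilates all polynomials of total degree below $\gamma Kq$. The two binary $n$-point laws coincide. ∎
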